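# The Symmetric Perceptron: Exact Learning Thresholds at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs learning in the teacher-student symmetric binary Perceptron with the piece-wise constant potential, whose phase diagram was derived with the replica method by Catania, Decelle and Korpe. For every margin $0<\kappa\le2$ and every temperature $T\ge0$, we prove that learning starts exactly at the sample density $\min(\alpha_1,\alpha_2)$, with both lines in closed form. If $\alpha_1\le\alpha_2$, the student jumps from zero overlap to exact recovery of the teacher, up to a global sign. If $\alpha_2<\alpha_1$, the overlap leaves zero continuously, with exponent $1/2$ at $T>0$, and a jump to exact recovery follows. We also find a further scenario at large margins, in which the overlap jumps at least twice and the first jump precedes both lines.

## I. Introduction

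A Perceptron with binary weights can identify its teacher from a number of examples proportional to the dimension, and it does so through a discontinuous transition [1,2]. The symmetric version of the model replaces the separating hyperplane by a slab. Its storage problem is well understood mathematically [3–5].

Catania, Decelle and Korpe [6] considered the symmetric Perceptron in the teacher-student (TS) setting. Under a replica-symmetric ansatz they obtained a phase diagram in the sample density $\alpha$, the margin $\kappa$ and the temperature $T$. Their central prediction is a second-order transition out of a paramagnetic phase, followed by a first-order transition to the teacher. For other parameters the first-order transition comes first.

At $T=0$ the student is Bayes-optimal and the model is the "symmetric door" channel of Barbier, Krzakala, Macris, Miolane and Zdeborová [7]. They proved a variational formula for the free entropy, derived the stability condition of the paramagnet, and located the other lines numerically. Earlier rigorous bounds on the onset of Bayesian learning in symmetric problems appear in [8], and [9] pointed out that an expansion at zero overlap cannot decide where this onset lies. At $T>0$ the Gibbs measure is not the posterior, so these results do not apply. The recent variational formula for the Ising Perceptron at positive temperature [10] and the fluctuation theory for even activations [11] concern models without a teacher.

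Our aim is to prove the phase diagram at positive temperature, for the piece-wise constant potential. Theorem 1 gives the boundary of the paramagnetic phase and the order of the transition across it, for all $\kappa\le2$ and all $T$. Theorem 2 shows that, for every $\kappa$ and $T$, learning ends with a jump to exact recovery. Theorem 3 shows that some restriction on $\kappa$ in Theorem 1 is necessary. To our knowledge these are the first proofs of transition lines of this model at $T>0$.

There are two main steps. Conditioned on the labels, the annealed computation gives the quenched lines, and its global maximum is controlled by one inequality that does not involve $T$. In the other direction, a random-cluster expansion [12] bounds the model from below by a Bayes-optimal problem with fewer examples, which becomes unstable at exactly the same density.

Section II defines the model. Section III gives the annealed upper bounds. Section IV gives the quenched lower bounds and the theorems, and Section V concludes. The detailed proofs for Sections III and IV are in Appendices A and B.

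## II. Definition of the model

The teacher $w_0$ and the patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^N$, with $M=\lfloor\alpha N\rfloor$. Set $\sigma(\xi,w)=+1$ if $|\xi\cdot w|\le\kappa\sqrt N$, and $\sigma(\xi,w)=-1$ otherwise. The labels are $\sigma_0^\mu=\sigma(\xi^\mu,w_0)$. With $\beta=1/T\in(0,\infty]$ and $\theta=e^{-\beta}$, the potential $V^{(0)}$ of [6] gives

$$
\mathcal H(w)=\#\{\mu:\sigma(\xi^\mu,w)\ne\sigma_0^\mu\},\qquad \mathcal Z=\sum_w\theta^{\mathcal H(w)},\qquad f_N=\frac1N\mathbb E\ln\mathcal Z,
$$

where $0^0=1$. The two configurations $\pm w_0$ have weight $1$.

We write $R=w\cdot w_0/N$ for the overlap with the teacher, and $q=w^1\cdot w^2/N$ for the overlap of two independent students. A property holds *typically* if its Gibbs probability tends to $1$ in probability. We abbreviate "with probability tending to $1$" by w.h.p. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

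Let $p_+=\operatorname{erf}(\kappa/\sqrt2)$ and $p_-=1-p_+$. For $\sigma=\pm$ put

$$
z_\sigma=p_\sigma+\theta(1-p_\sigma),\qquad t_\sigma=\frac{(1-\theta)p_\sigma}{z_\sigma},\qquad A_\sigma=\frac1{z_\sigma}-1=t_\sigma\frac{1-p_\sigma}{p_\sigma}.
$$

Then $0<t_\sigma\le1$, with $t_\sigma<1$ when $T>0$. The two critical lines and the paramagnetic free entropy are

$$
\alpha_1=\frac{\ln2}{-p_+\ln z_+-p_-\ln z_-},\qquad
\alpha_2=\frac{\pi e^{\kappa^2}z_+z_-}{2\kappa^2(1-\theta^2)},\qquad
f_P=\Big(1-\frac\alpha{\alpha_1}\Big)\ln2. \tag{1}
$$

The line $\alpha_2$ is the instability computed in [6].

The standardized label $\chi(\sigma)=\sigma\sqrt{(1-p_\sigma)/p_\sigma}$ has mean $0$ and variance $1$. Let $\rho(R)$ be the correlation between the labels of two standard Gaussian fields with correlation $R$. The Hermite expansion gives

$$
\rho(R)=\sum_{j\ge1}\rho_jR^{2j},\qquad \rho_1=\frac{\kappa^2e^{-\kappa^2}}{\pi p_+p_-},\qquad \frac{\rho_j}{\rho_1}=\frac{2\,\mathrm{He}_{2j-1}(\kappa)^2}{\kappa^2\,(2j)!},\qquad\sum_j\rho_j=1. \tag{2}
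$$

In particular $\rho_1R^2\le\rho(R)\le R^2$. At most $2^Ne^{-NI(R)}$ students have overlap $R$, where

$$
I(R)=\tfrac{1+R}2\ln(1+R)+\tfrac{1-R}2\ln(1-R),\qquad \tfrac12R^2\le I(R)\le\tfrac12(R^2+R^4).
$$

At finite $N$ the law of $\sigma(\xi,w)$ does not depend on $w$, so the labels are i.i.d. and independent of $w_0$. In finite-$N$ identities, $p,z,t,A,\chi$ and the label correlations denote their exact finite-$N$ versions. By the multivariate central limit theorem and compactness, these converge to the Gaussian values uniformly in the overlaps.

For an example with label $\sigma_0^\mu=\sigma$, the Boltzmann factor divided by $z_\sigma$ is

$$
\ell_\mu(w)=1-t_\sigma+t_\sigma\frac{\mathbf 1\{\sigma(\xi^\mu,w)=\sigma\}}{p_\sigma}=1+t_\sigma\,\chi(\sigma)\,\chi(\sigma(\xi^\mu,w)). \tag{3}
$$

Set $L=2^{-N}\sum_w\prod_\mu\ell_\mu(w)$. By the law of large numbers, $N^{-1}\ln(\mathcal Z/L)\to f_P$ in mean.

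## III. Annealed free energy computation at fixed labels

We average over the patterns while keeping the teacher and the labels fixed. The patterns remain independent. Since labels take two values, $\mathbb E[\chi(\sigma(\xi^\mu,w))\mid\sigma_0^\mu]=\rho(R)\chi(\sigma_0^\mu)$. Thus (3) gives

$$
\mathbb E[\ell_\mu(w)\mid\sigma_0^\mu=\sigma]=1+A_\sigma\rho(R), \tag{4}
$$

$$
\mathbb E[\ell_\mu(w^1)\ell_\mu(w^2)\mid\sigma_0^\mu=\sigma]=1+A_\sigma[\rho(R_1)+\rho(R_2)]+t_\sigma A_\sigma[\rho(q)+\chi(\sigma)\Omega]. \tag{5}
$$

Here $\Omega$ is the mean of the product of the standardized labels given by $w_0,w^1,w^2$. Its Gaussian limit is continuous in $(R_1,R_2,q)$ and vanishes at $R_1=R_2=0$.

For $a=(a_+,a_-)$ define

$$
\Psi_a(x)=\sum_\sigma p_\sigma\ln(1+a_\sigma x),\qquad \mathcal F(R)=\alpha\Psi_A(\rho(R))-I(R).
$$

Since $z_++z_-=1+\theta$, we have $\Psi_A'(0)=(1-\theta^2)p_+p_-/(z_+z_-)$. Hence

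$$
\alpha_1=\frac{\ln2}{\Psi_A(1)},\qquad\alpha_2=\frac1{2\rho_1\Psi_A'(0)},\qquad\mathcal F(R)=\frac12\Big(\frac\alpha{\alpha_2}-1\Big)R^2+O(R^4). \tag{6}
$$

Let $\mathcal Z_J$ be the part of $\mathcal Z$ with $R$ in a closed set $J$. Sum the product of (4) over the students and apply Markov's inequality given the labels. For every $\eta>0$, this gives

$$
\frac1N\ln\mathcal Z_J\le f_P+\max_J\mathcal F+\eta\qquad\text{w.h.p.} \tag{7}
$$

Very close to the teacher we need a finer estimate. It is the TS form of the isolation argument in [4,5].

**Lemma 1.** For all $\kappa,\alpha>0$ and $T\ge0$, there is $\delta>0$ such that the total weight of $\{1-\delta<|R|<1\}$ tends to $0$ in mean.

The following inequality identifies the global maximum of $\mathcal F$.

**Proposition 2.** Let $0<\kappa\le2$ and $0<a_\sigma\le(1-p_\sigma)/p_\sigma$. Put

$$
\alpha[a]=\min\Big\{\frac{\ln2}{\Psi_a(1)},\ \frac1{2\rho_1\Psi_a'(0)}\Big\}.
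$$

Then $\alpha[a]\,\Psi_a(\rho(R))\le I(R)$ on $[-1,1]$. If the second entry of the minimum is strictly the smaller, the right side can be replaced by $I(R)-cR^4$.

Both statements are proved in Appendix A. Note that $\alpha[A]=\min(\alpha_1,\alpha_2)$.

## IV. Quenched free energy computation

Appendix B1 shows that, at every fixed $T\ge0$,

$$
\operatorname{Var}(\ln\mathcal Z)\le CM, \tag{8}
$$

and that one more example changes $\mathbb E\ln\mathcal Z$ by at most $C$. Combining (7) and (8) turns lower bounds on $f_N$ into information on the overlap:

$$
\liminf f_N\ge f_P+\Delta\quad\Longrightarrow\quad\text{typically }\mathcal F(R)>\Delta-\eta,\ \text{for every }\eta>0. \tag{9}
$$

### A. The Bayes-optimal case with prescribed class sizes

Fix $m=(m_+,m_-)$. Draw a uniform teacher. For each $\sigma$, draw $m_\sigma$ independent patterns uniformly among those that the teacher labels $\sigma$. The density of these patterns with respect to uniform patterns is

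$$
\Lambda=2^{-N}p_+^{-m_+}p_-^{-m_-}\,\#\{w\text{ reproducing all the labels}\}.
$$

Thus $K_N(m)=\mathbb E\ln\Lambda$ is a relative entropy, and $K_N(m)\ge0$. Writing MI for mutual information, we also have

$$
K_N(m)=\sum_\sigma m_\sigma\ln(1/p_\sigma)-\mathrm{MI}(w_0;\text{patterns}). \tag{10}
$$

A further pattern with label $\sigma$ adds between $0$ and $\ln(1/p_\sigma)$ to this mutual information. Hence $K_N$ is Lipschitz in $m$, uniformly for large $N$.

**Proposition 3.** Let $\kappa>0$ and $m_\sigma/N\to n_\sigma$. If $2\rho_1\sum_\sigma n_\sigma\chi(\sigma)^2>1$, then $\liminf K_N(m)/N>0$.

Appendix B2 deduces this from the formula of [7].

### B. Behavior in temperature

**Proposition 4.** For all $\kappa,\alpha>0$ and $T\ge0$, we have $\liminf f_N\ge f_P$. If $\alpha>\alpha_2$, the inequality is strict and typically $|R|\ge c$.

*Proof.* Form a random set $S$ by keeping each example $\mu$ independently with probability $t_{\sigma_0^\mu}$. Expanding the first expression in (3) gives $L=\mathbb E_S\Lambda_S$, where $\Lambda_S$ is the quantity $\Lambda$ for the examples in $S$.

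Given the labels and $S$, the teacher and the kept patterns follow the model of Section IV A, with class sizes $m(S)$. Jensen's inequality yields

$$
\mathbb E\ln L\ge\mathbb E K_N(m(S))\ge0.
$$

Now $m_\sigma(S)/N\to n_\sigma=\alpha p_\sigma t_\sigma$ in mean, and

$$
2\rho_1\sum_\sigma n_\sigma\chi(\sigma)^2=2\rho_1\alpha\sum_\sigma p_\sigma A_\sigma=\frac\alpha{\alpha_2}.
$$

Proposition 3 and the Lipschitz property give strictness for $\alpha>\alpha_2$. The claim on $R$ follows from (9), because $\mathcal F$ is continuous and $\mathcal F(0)=0$. ∎

The critical exponent requires a sharper bound at small overlap. Write $tA=(t_+A_+,t_-A_-)$ and $\alpha_3=\ln2/\Psi_{tA}(1)$. At $T>0$,

$$
\alpha_3>\alpha_1,\qquad \alpha[tA]>\min(\alpha_1,\alpha_2),\qquad\alpha[tA]\ge\min(\alpha_2,\alpha_3).
$$

**Proposition 5.** Let $0<\kappa\le2$, $T>0$ and $\bar\alpha<\alpha[tA]$. There are $C,R_0>0$ such that the following holds for all $\alpha\le\bar\alpha$ and $0\le R\le R_0$. If $L(R_N)$ is the part of $L$ at an attainable overlap $R_N\to R$, then

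$$
\liminf\frac1N\mathbb E\ln L(R_N)\ge\frac12\Big(\frac\alpha{\alpha_2}-1\Big)R^2-CR^4.
$$

The proof is in Appendix B3. We can now state the phase diagram.

**Theorem 1.** Let $0<\kappa\le2$ and $T\ge0$, and let $\alpha_1,\alpha_2$ be as in (1).

**(a) Paramagnet.** If $\alpha<\min(\alpha_1,\alpha_2)$, then $f_N\to f_P$. For every $\eta>0$, typically $|R|<\eta$ and $|q|<\eta$.

**(b) First-order onset.** If $\alpha_1\le\alpha_2$ and $\alpha>\alpha_1$, then $\mathcal Z\to2$ in probability. Thus typically $w=\pm w_0$.

**(c) Second-order onset.** Suppose $\alpha_2<\alpha_1$ and $\alpha=(1+\varepsilon)\alpha_2$ with $\varepsilon>0$. Then $|R|$ is typically bounded away from $0$ and at most $C\sqrt\varepsilon$. If also $T>0$ and $\varepsilon$ is small enough, then

$$
c\sqrt\varepsilon\le|R|\le C\sqrt\varepsilon\ \text{ typically},\qquad c\varepsilon^2\le f_N-f_P\le C\varepsilon^2\ \text{ for large }N.
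$$

The constants depend only on $\kappa$ and $T$.

**(d) Metastability.** Suppose $T>0$ and $\alpha<\min(\alpha_2,\alpha_3)$, and fix a sufficiently small $R_1>0$. Start single-flip Metropolis dynamics from the Gibbs measure conditioned on $|R|\le R_1$. Then w.h.p. it stays in this set for $e^{cN}$ steps.

When $\alpha_1<\alpha_2$, part (d) covers an interval of densities in which the teacher already carries the equilibrium measure. Both (b) and (c) occur at $\kappa=1$. There $\alpha_2\approx0.925<\alpha_1\approx1.109$ at $T=0$, and the curves (1) cross at $T\approx0.69$, consistent with the value $0.7$ reported in [6].

*Proof.* (a) Proposition 2 gives $\mathcal F\le-(1-\alpha/\alpha[A])I$. The claims on $f_N$ and $R$ follow from (7)–(9) and Proposition 4.

For $q$, use (5) and the fact that at most $4^Ne^{-NI(q)}$ pairs have overlap $q$. At $R_1=R_2=0$, the conditional mean of their contribution to $L^2$ has exponential rate at most

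$$
\alpha\Psi_{tA}(\rho(q))-I(q)\le\mathcal F(q).
$$

By continuity, the rate is uniformly negative for $|q|\ge\eta$ and sufficiently small $|R_1|,|R_2|$. Since $L=e^{o(N)}$ w.h.p., these pairs have vanishing Gibbs probability.

(b) Here $\alpha[A]=\alpha_1$, so Proposition 2 gives

$$
f_P+\mathcal F(R)\le-(\alpha-\alpha_1)\,[\Psi_A(1)-\Psi_A(\rho(R))].
$$

This is uniformly negative on $|R|\le1-\delta$. Apply (7) and Lemma 1.

(c) The strict form of Proposition 2 gives $\mathcal F(R)\le\varepsilon R^2-cR^4$. With (7)–(9) and Proposition 4, this proves both upper bounds. Proposition 4 also keeps $|R|$ away from $0$.

If $T>0$, use Proposition 5 with $\alpha_2<\bar\alpha<\alpha[tA]$ and $R^2=\varepsilon/(4C)$. For small $\varepsilon$ it gives $\liminf f_N\ge f_P+\varepsilon^2/(16C)$. By (9), typically $\varepsilon R^2\ge\mathcal F(R)\ge\varepsilon^2/(32C)$.

(d) Proposition 5 at $R=0$ and the concentration bound of Appendix B1 show that $\{|R|\le R_1\}$ contributes at least $e^{-o(N)}$ to $L$ w.h.p. By (6) and (7), the layer $R_1/2\le|R|\le R_1$ contributes at most $e^{-cN}$.

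The chain that rejects moves leaving $\{|R|\le R_1\}$ is stationary for the conditioned measure. It agrees with the original chain until it visits the layer. A union bound over $e^{cN/2}$ steps finishes the proof. ∎

The last stage of learning is discontinuous for all parameters.

**Theorem 2.** For every $\kappa>0$ and $T\ge0$, there are $\delta>0$ and a bounded deterministic sequence $\alpha_N^*$ such that:

- if $M/N<\alpha_N^*$, then typically $|R|\le1-\delta$;
- if $M/N\ge\alpha_N^*+\eta$ for a fixed $\eta>0$, then typically $w=\pm w_0$.

Moreover $\liminf\alpha_N^*\ge\alpha_1$, with strict inequality if $\alpha_2<\alpha_1$.

*Proof.* Add the examples one at a time, so that every weight is nonincreasing in $M$. Let $M^*$ be the first $M$ with $\mathbb E\ln\mathcal Z\le N^{3/4}$, and put $\alpha_N^*=M^*/N$. Proposition 4 gives $\liminf\alpha_N^*\ge\alpha_1$. If $\alpha_2<\alpha_1$, it also gives $\liminf f_N>0$ at $\alpha=\alpha_1$. Each example changes $\mathbb E\ln\mathcal Z$ by at most $C$, so the inequality is then strict.

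Take $\delta$ from Lemma 1 at density $\alpha_1/2$. Decrease it so that at most $2^{N/4}$ students have $|R|>1-\delta$. Let $\mathcal Z_{\rm far}$ be the weight of the other students. For $M\ge\alpha_1N/2$ we have $\mathcal Z=2+\mathcal Z_{\rm far}+o(1)$ in probability.

A student with $|R|\le1-\delta$ misclassifies a fresh example with probability at least $c$. So $m$ fresh examples multiply the conditional mean of $\mathcal Z_{\rm far}$ by at most $e^{-cm}$. Starting from $\mathcal Z_{\rm far}\le2^N$, this gives $\mathcal Z\to2$ at $M=CN$. By (8), $\alpha_N^*$ is bounded.

At $M^*$, (8) gives $\ln\mathcal Z_{\rm far}\le2N^{3/4}$ w.h.p. After $\eta N$ further examples, therefore, $\mathcal Z\to2$.

If $\alpha_1N/2\le M<M^*$, then $\mathcal Z\to\infty$ by (8), so $\mathcal Z_{\rm far}/\mathcal Z\to1$. For smaller $M$, Proposition 4 gives $\mathcal Z\ge2^{N/3}$ w.h.p., with the same conclusion. ∎

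Theorems 1(c) and 2 establish the two-stage scenario of [6]. At large margins a different sequence occurs.

**Theorem 3.** Fix $b\in(0,1/2)$ and set $\beta=b\kappa^2$. For all sufficiently large $\kappa$, there are $R_0>0$ and densities $0<\alpha'<\alpha_1<\alpha''<\alpha_2$ such that:

1. for sufficiently small $\alpha$ and every $\eta>0$, typically $|R|<\eta$;
2. for every $\alpha<\alpha''$ and $\eta>0$, typically $|R|\notin[\eta,R_0]$;
3. for $\alpha'<\alpha<\alpha''$, typically $R_0\le|R|\le1-R_0$.

So the overlap leaves zero by a jump, strictly before $\min(\alpha_1,\alpha_2)$, and lands in a partially correlated phase. By Theorem 2 it jumps again later.

*Proof.* As $\kappa\to\infty$ we have $p_-\ll\theta$, so $z_-\sim\theta$ and $-\ln z_+\sim p_-$. Hence

$$
\alpha_1\sim\frac{\ln2}{b\kappa^2p_-}=e^{\kappa^2/2+O(\ln\kappa)},\qquad\alpha_2=e^{(1-b)\kappa^2+O(\ln\kappa)}\gg\alpha_1.
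$$

Let $h$ be the binary entropy. Appendix B4 proves that, for every $d\in(0,1/2)$,

$$
\liminf f_N\ge h(d)-4\alpha p_-(1+d\kappa^2). \tag{11}
$$

Choose $d$ with $h(d)>4d/b$. For large $\kappa$, the right side of (11) is at least a positive constant for all $\alpha\le1/(b\kappa^2p_-)$. Since $f_P=0$ at $\alpha_1$, there is an interval $(\alpha',\alpha'')$ around $\alpha_1$, with $\alpha''<\alpha_2$, on which $\liminf f_N>\max(0,f_P)+c$. On this interval (7) and (8) keep $|R|$ uniformly away from $0$ and $1$, because $\mathcal F(0)=0$ and $f_P+\mathcal F(\pm1)=0$. This proves statement 3.

By (6) and monotonicity in $\alpha$, we can decrease $R_0$ so that $\mathcal F<0$ on $0<|R|\le R_0$ for all $\alpha<\alpha''$. Also $\mathcal F(R)\le(\alpha\Psi_A'(0)-\frac12)R^2$ for every $R$. Statements 2 and 1 follow from (9) and Proposition 4. ∎

## V. Conclusions

For margins up to $2$, the paramagnetic phase ends exactly at $\min(\alpha_1,\alpha_2)$ at every temperature, and the smaller line determines the order of the transition. For all margins, the teacher is eventually recovered with no wrong weight, up to a global sign, even at $T>0$. For large margins, the two lines no longer determine the onset of learning.

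Some parts of the picture in [6] remain unproved. At $T>0$ we have bounded, but not computed, the free entropy of the partially correlated phase. Accordingly, we have not identified the limit of $\alpha_N^*$ when the jump starts from that phase. We have also not treated the linear potential, for which the expansion (3) is not available.

## Appendix A: Annealed free energy

### A1. The neighborhood of the teacher

We prove Lemma 1. By symmetry, consider $w$ at Hamming distance $d$ from $w_0$, with $1\le d\le\delta N$ and $\delta\le\min(1/2,\kappa^2/16)$. Write $\xi\cdot w_0=X+Y$ and $\xi\cdot w=X-Y$. Here $X$ and $Y$ are independent sums of $N-d$ and $d$ random signs.

The Paley–Zygmund and Chebyshev inequalities give $\sqrt d/2\le|Y|\le4\sqrt d$ with probability at least $3/16-1/16$. On this event the two labels differ whenever

$$
\kappa\sqrt N-|Y|<X\le\kappa\sqrt N+|Y|.
$$

This interval contains $|Y|$ integers of the parity of $X$. Each has probability at least $c/\sqrt N$, by Stirling's formula. So $w$ misclassifies an example with probability at least $c\sqrt{d/N}$, and $\mathbb E\,\theta^{\mathcal H(w)}\le e^{-c_1\sqrt{dN}}$ with $c_1>0$ independent of $\delta$.

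For small $\delta$ we have $\ln\binom Nd\le d\ln(eN/d)\le\frac12c_1\sqrt{dN}$. The expected total weight is thus at most $2Ne^{-c_1\sqrt N/2}$. ∎

### A2. Elimination of the temperature

We now prove Proposition 2. Let $\lambda>0$ and $B=2^\lambda-1$. We claim that

$$
\alpha\Psi_a(1)\le\ln2\ \text{ and }\ \alpha\Psi_a'(0)\le\frac B\lambda\quad\Longrightarrow\quad\alpha\Psi_a(x)\le\frac{\ln(1+Bx)}\lambda\ \text{ on }[0,1]. \tag{A1}
$$

Let $D(x)=\lambda^{-1}\ln(1+Bx)-\alpha\Psi_a(x)$. Then $D(0)=0$, $D'(0)\ge0$ and $D(1)\ge0$. Moreover,

$$
\frac{(1+Bx)^2}xD'(x)=D'(0)\Big(\frac1x+B\Big)+\alpha\sum_\sigma p_\sigma a_\sigma\frac{(a_\sigma-B)(1+Bx)}{1+a_\sigma x}.
$$

The last fraction has derivative $-(a_\sigma-B)^2/(1+a_\sigma x)^2$, so the right side is nonincreasing. Thus $D'$ can change sign only from positive to negative, and $D\ge\min(D(0),D(1))=0$. This proves (A1).

**The case $p_+\le1/2$.** Take $2^\lambda=1/p_+$, so that $B=p_-/p_+\ge a_\pm$. Since $a/\ln(1+a)$ increases with $a$, (A1) applies with $\alpha=\ln2/\Psi_a(1)$.

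We use Lemma 3.4 of [5]. Let $u,v$ be standard Gaussians with correlation $R$. The lemma states that, for every $\kappa>0$ and $0<\alpha'<\ln2/\ln(1/p_+)$, the function

$$
\alpha'\ln\mathbb P(|u|\le\kappa,|v|\le\kappa)-I(R)
$$

is uniquely maximized on $[-1,1]$ at $R=0$.

This probability equals $p_+^2(1+B\rho(R))$. Letting $\alpha'\uparrow1/\lambda$ gives $\lambda^{-1}\ln(1+B\rho(R))\le I(R)$, and hence $\alpha\Psi_a(\rho(R))\le I(R)$. Letting $R\to0$ shows that $\alpha=\alpha[a]$. In particular, the strict case of Proposition 2 does not occur here.

**The case $p_+>1/2$.** Now $k=\kappa^2\in[0.45,4]$. With $s=R^2$, define

$$
r(s)=\frac{\rho(R)}{\rho_1}=\sum_{j\ge1}r_js^j,\qquad g_\lambda(s)=\frac2\lambda\big(e^{\lambda I(R)}-1\big)=\sum_{j\ge1}g_js^j.
$$

Their values at $s=1$ are

$$
\Sigma(k)=\frac1{\rho_1}=\frac{\pi e^kp_+p_-}k,\qquad\Gamma(\lambda)=\frac{2(2^\lambda-1)}\lambda.
$$

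**Lemma A.** For $k\in[0.45,4]$, the equation $\Gamma(\lambda)=\Sigma(k)$ has a solution $\lambda\in(0,2)$. For this $\lambda$, we have $r<g_\lambda$ on $(0,1)$ and $r_2<g_2$.

For this $\lambda$ we have $B/\lambda=1/(2\rho_1)$, so (A1) applies with $\alpha=\alpha[a]$. For $0<|R|<1$ it gives

$$
\alpha[a]\Psi_a(\rho(R))\le\frac1\lambda\ln\Big(1+\frac\lambda2r(s)\Big)<\frac1\lambda\ln\Big(1+\frac\lambda2g_\lambda(s)\Big)=I(R).
$$

Near $R=0$, the gap in the second inequality is $\frac12(g_2-r_2)R^4+O(R^6)$. In the strict case of Proposition 2 we also have $\alpha[a]\Psi_a(1)<I(1)$. Compactness then gives a gap of at least $cR^4$ on $[-1,1]$. ∎

### A3. Proof of Lemma A

Differentiating the bivariate Gaussian probability with respect to $R$ gives

$$
r'(s)=\frac{e^k\big(e^{-k/(1+R)}-e^{-k/(1-R)}\big)}{2kR\sqrt{1-s}}=\frac{e^{-ks/(1-s)}}{(1-s)^{3/2}}\,\frac{\sinh y}y,\qquad y=\frac{kR}{1-s}. \tag{A2}
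$$

Thus $r'(s)$ is log-convex in $k$, and so is its integral $\Sigma(k)$. On the other side, $g_\lambda'(s)=e^{\lambda I(R)}\operatorname{artanh}(R)/R$ is log-affine and increasing in $\lambda$, and $\Gamma$ is log-convex and increasing. These facts reduce the proof to finitely many evaluations of explicit functions. All entries below are rounded.

**Step 1: bounds on $\lambda$.** Let $\lambda_0(k)$ be the piecewise affine function with the nodes in the first two rows of this table.

| $k$ | 0.45 | 0.625 | 1.1 | 2 | 4 |
|---|---|---|---|---|---|
| $\lambda_0$ | 1.77 | 1.30 | 0.58 | 0.14 | 0.66 |
| $\ln\Gamma(\lambda_0)$ | 1.0020 | 0.8108 | 0.5344 | 0.3755 | 0.5641 |
| tangent bound | 1.0047 | 0.8125 | 0.5418 | 0.3788 | 0.5668 |

On each of the four intervals we bound $\ln\Sigma$ from below by a tangent. With $\phi$ the standard Gaussian density,

$$
(\ln\Sigma)'(k)=1-\frac1k-\frac{(p_+-p_-)\phi(\kappa)}{\kappa p_+p_-}.
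$$

The four points of tangency are, in order:

| $k$ | $0.7^2$ | $0.9^2$ | $1.2^2$ | $1.7^2$ |
|---|---|---|---|---|
| $\ln\Sigma$ | 0.96075 | 0.70705 | 0.48947 | 0.46247 |
| $(\ln\Sigma)'$ | −1.0982 | −0.5698 | −0.1874 | 0.0940 |

The row "tangent bound" lists the smaller of the adjacent tangent values at each node. On each interval, the convex function $\ln\Gamma(\lambda_0(k))$ lies below the tangent at both ends, hence throughout. Therefore $\lambda$ exists and $\lambda>\lambda_0(k)>0$.

Also $\Sigma(0.45)<2.74$ and $\Sigma(4)<1.87$, while $\Gamma(2)=3$. Log-convexity of $\Sigma$ gives $\lambda<2$.

**Step 2: the range $s\le s_1=0.7$.** By (2), all $r_j$ are nonnegative, $r_1=1$, and

$$
r_2=\frac{(k-3)^2}{12},\qquad r_3=\frac{(k^2-10k+15)^2}{360},\qquad r_4=\frac{(k^3-21k^2+105k-105)^2}{20160}.
$$

The identity $g_\lambda'=(1+\lambda g_\lambda/2)\operatorname{artanh}(R)/R$ gives

$$
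jg_j=\frac1{2j-1}+\frac\lambda2\sum_{i=1}^{j-1}\frac{g_i}{2(j-i)-1}>0.
$$

Put $P_m=\sum_{j\le m}jr_js_1^{j-1}$ and $Q_m=\sum_{j\le m}jg_js_1^{j-1}$, with $g_j$ evaluated at $\lambda_0(k)$. The value $P_\infty=r'(s_1)$ comes from (A2).

| $k$ | $P_2$ | $Q_2$ | $P_3$ | $Q_3$ | $P_4$ | $Q_4$ | $P_\infty$ | $Q_5$ |
|---|---|---|---|---|---|---|---|---|
| 0.45 | 1.759 | 1.853 | 2.226 | 2.360 | 2.487 | 2.636 | 2.734 | 2.786 |
| 0.625 | 1.658 | 1.688 | 1.999 | 2.049 | 2.152 | 2.234 | 2.250 | 2.332 |
| 1.1 | 1.421 | 1.436 | 1.532 | 1.626 | 1.545 | 1.718 | 1.634 | 1.767 |
| 2 | 1.117 | 1.282 | 1.121 | 1.399 | 1.178 | 1.456 | 1.357 | 1.487 |
| 4 | 1.117 | 1.464 | 1.447 | 1.670 | 1.573 | 1.770 | 1.687 | 1.823 |

At each node $Q_1=P_1$, and $Q_m>P_m$ for $m=2,3,4$. For $m\ge5$ we have $Q_m\ge Q_5>P_\infty\ge P_m$. Abel summation gives, for $x=s/s_1\in(0,1)$,

$$
g_{\lambda_0}'(s)-r'(s)=(1-x)\sum_{m\ge1}(Q_m-P_m)x^{m-1}>0.
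$$

Between nodes, $\ln r'(s)-\ln g'_{\lambda_0(k)}(s)$ is convex in $k$, so it remains negative. Since $\lambda>\lambda_0(k)$, integration gives $r<g_\lambda$ on $(0,s_1]$. Likewise $r_2$ is convex in $k$ and $g_2=1/6+\lambda/4$, so $r_2<g_2$ for all $k\in[0.45,4]$.

**Step 3: the range $s\ge s_1$.** Write $R=\cos\omega=\tanh\tau$, and set

$$
U(\omega)=r(1)-r(\cos^2\omega),\qquad W(\omega)=g_\lambda(1)-g_\lambda(\cos^2\omega).
$$

By (A2), $U'=k^{-1}e^k\big(e^{-k/(1+\cos\omega)}-e^{-k/(1-\cos\omega)}\big)$ decreases on $(0,\pi/2)$. Hence $U(\omega)/\omega$ decreases.

Next, $W'(\omega)=2\tau e^{\lambda I(R)}/\cosh\tau$, and

$$
\frac d{d\tau}\ln W'=\frac\tau{\cosh^2\tau}\Big[\lambda-\frac{\cosh^2\tau}{\tau^2}(\tau\tanh\tau-1)\Big].
$$

The subtracted term is negative until $\tau\tanh\tau=1$. After that point it is a product of two positive increasing factors. So $W'$ first increases and then decreases as $\omega$ grows. The same is true of $\omega W'-W$, which starts at $0$ and has derivative $\omega W''$.

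Let $\omega_1,\tau_1,I_1$ be the values at $s_1$. Then $\omega_1\approx0.57964$, $\tau_1\approx1.20994$ and $\ln2-I_1\approx0.28283$. The inequality $\omega_1W'(\omega_1)>W(\omega_1)$ reads

$$
\omega_1\tau_1\sqrt{0.3}>\frac{e^{\lambda(\ln2-I_1)}-1}\lambda.
$$

The left side exceeds $0.384$. The right side increases with $\lambda$ and is below $0.381$ at $\lambda=2$. Hence $\omega W'-W>0$ on $(0,\omega_1]$, and $W(\omega)/\omega$ increases there.

Finally, Step 2 and $r(1)=g_\lambda(1)$ give $U(\omega_1)>W(\omega_1)$. For $0<\omega\le\omega_1$, therefore,

$$
\frac{U(\omega)}\omega\ge\frac{U(\omega_1)}{\omega_1}>\frac{W(\omega_1)}{\omega_1}\ge\frac{W(\omega)}\omega.
$$

This is $r<g_\lambda$ on $[s_1,1)$. ∎

## Appendix B: Quenched free energy

### B1. Concentration

Let $\mathcal Z^{(\mu)}$ be the partition function without example $\mu$. At $T>0$ we have $|\ln(\mathcal Z/\mathcal Z^{(\mu)})|\le\beta$.

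At $T=0$, this ratio is the posterior probability of the label $\sigma_0^\mu$, given all the patterns and the other labels. Since $x\ln^2x\le1$ on $[0,1]$, summing over the two labels gives $\mathbb E\ln^2(\mathcal Z/\mathcal Z^{(\mu)})\le2$.

The joint law of these partition functions does not depend on $w_0$, so we may fix the teacher. The Efron–Stein inequality gives (8). The same estimates bound the change of $\mathbb E\ln\mathcal Z$ per example.

At $T>0$ the functions $\ln\ell_\mu$ are bounded. The variance bound therefore also holds for the logarithm of the part of $L$ at any attainable overlap.

### B2. Bayes-optimal case

We use the following case of Theorem 1 of [7]. Take a uniform binary teacher and $\lfloor\nu N\rfloor$ uniform binary patterns. Let $Y_\mu=\varphi(\xi^\mu\cdot w_0/\sqrt N,U_\mu)$, where the $U_\mu$ are i.i.d. and independent of the rest. Assume that $\varphi$ takes finitely many integer values and is almost everywhere continuous in its first argument. With $H$ denoting Shannon entropy,

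$$
-\frac1NH(\mathbf Y\mid\boldsymbol\xi)\longrightarrow\sup_{q\in[0,1]}\inf_{\hat q\ge0}\Big\{\psi(\hat q)-\frac{q\hat q}2-\nu H(Y_q\mid V)\Big\}. \tag{B1}
$$

Here $Y_q=\varphi(\sqrt qV+\sqrt{1-q}V',U)$, with $V,V'$ independent standard Gaussians. The function $\psi(\hat q)=\mathbb E\ln\cosh(\hat q+\sqrt{\hat q}V)-\hat q/2$ is convex.

*Proof of Proposition 3.* Take $\nu$ large. Display the label of an example of class $\sigma$ with probability $n_\sigma/(\nu p_\sigma)$, using the limiting $p_\sigma$, and output $0$ otherwise. The outputs are i.i.d. and independent of $w_0$. Adding their entropy to (B1) gives

$$
\frac1N\mathrm{MI}(\mathbf Y;\boldsymbol\xi)\longrightarrow\sup_q\inf_{\hat q}\Big\{\psi(\hat q)-\frac{q\hat q}2+\nu\,\mathrm{MI}(V;Y_q)\Big\}. \tag{B2}
$$

We first bound (B2) from below, uniformly in $\nu$. Since $\psi$ is convex and $\psi(\hat q)=\hat q^2/4+O(\hat q^3)$, the infimum of the first two terms is $-q^2/4+o(q^2)$ as $q\to0$.

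Let $X_\sigma=\mathbb P(\text{label}=\sigma\mid V)/p_\sigma-1$. The output $0$ contributes a nonnegative amount to $\mathrm{MI}(V;Y_q)$, by Jensen's inequality. Therefore

$$
\nu\,\mathrm{MI}(V;Y_q)\ge\sum_\sigma n_\sigma\mathbb E[(1+X_\sigma)\ln(1+X_\sigma)].
$$

We have $\mathbb EX_\sigma=0$ and $\mathbb EX_\sigma^2=\chi(\sigma)^2\rho(q)$. For $q\le1/2$, Gaussian hypercontractivity gives $\mathbb E|X_\sigma|^3\le C\rho(2q)^{3/2}=O(q^3)$. Use the inequality $(1+x)\ln(1+x)\ge x+x^2/2-x^3/6$, valid for $x\ge-1$. It shows that (B2) is at least

$$
\frac{q^2}4\Big[2\rho_1\sum_\sigma n_\sigma\chi(\sigma)^2-1\Big]-o(q^2).
$$

For a small fixed $q$, this is a constant $c_0>0$ independent of $\nu$.

We next compare with $K_N$. The chain rule gives

$$
\mathrm{MI}(\mathbf Y;\boldsymbol\xi)=\mathrm{MI}(\mathbf Y,w_0;\boldsymbol\xi)-\mathrm{MI}(w_0;\boldsymbol\xi\mid\mathbf Y).
$$

The first term is the sum over $\mu$ of the mean relative entropy of the law of $\xi^\mu$ given $(Y_\mu,w_0)$ with respect to the uniform law. A displayed example contributes $\ln(1/p_\sigma)$. A hidden example has conditional density $1+O(1/\nu)$, so it contributes $O(\nu^{-2})$. The second term can only decrease when the hidden patterns are discarded. By (10),

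$$
\mathrm{MI}(\mathbf Y;\boldsymbol\xi)\le\mathbb EK_N(m')+CN/\nu,
$$

where $m'$ counts the displayed examples of each class. Since $\mathbb E|m'-m|=o(N)$ and $K_N$ is Lipschitz, $\liminf K_N(m)/N\ge c_0-C/\nu$. This is positive for large $\nu$. ∎

### B3. Small overlaps at positive temperature

We prove Proposition 5 by adding examples one at a time, as is done for the storage problem in [4]. Let $L_m$ be $L(R_N)$ for the first $m$ examples, and let $\langle\cdot\rangle_m$ be the corresponding Gibbs average. With $\gamma=\Psi_A'(0)$, define

$$
G_m=\frac mN\gamma\rho(R)-I(R),\qquad D_m=G_m-\frac1N\mathbb E\ln L_m.
$$

Stirling's formula gives $D_0=o(1)$. Below, constants do not depend on $R\le R_0$ or $m\le\bar\alpha N$. The $o(1)$ terms are uniform in $m$ and $q$.

**Adding an example.** By (3), $L_{m+1}/L_m=1+X$, where

$$
X=t_\sigma\chi(\sigma)\big\langle\chi(\sigma(\xi^{m+1},w))\big\rangle_m,\qquad\sigma=\sigma_0^{m+1}.
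$$

Since $1+X\ge1-\max t_\sigma>0$, we have $\ln(1+X)\ge X-CX^2$. Equation (4) gives $\mathbb EX=\gamma\rho(R)+o(1)$. Writing the square with two replicas gives $\mathbb EX^2\le C\,\mathbb E\langle\rho(q)\rangle_m+o(1)$. Hence

$$
N(D_{m+1}-D_m)\le C\,\mathbb E\langle q^2\rangle_m+o(1). \tag{B3}
$$

**The triple correlation.** Take $R_1=R_2=R$ in (5). We claim that, for $|q|\le1/2$,

$$
|\Omega|\le C(R^2|q|+R^4). \tag{B4}
$$

Let $u$ be the Gaussian field of the teacher and $v_1,v_2$ those of the students. Put $V=(v_1+v_2)/\sqrt{2(1+q)}$ and $\zeta=R\sqrt{2/(1+q)}$. Given $v_1,v_2$, the field $u$ is Gaussian with mean $\zeta V$ and variance $1-\zeta^2$.

By the Hermite expansion, the conditional mean of the teacher's standardized label is a constant times $\zeta^2(V^2-1)$, plus a remainder of $L^2$ norm at most $\zeta^4$. The mean of $V^2-1$ times the two standardized student labels is smooth in $q\in[-1/2,1/2]$. It vanishes at $q=0$, because these labels are centered and even in their fields. This proves (B4).

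For $|q|>1/2$ we use only that $\Omega\to0$ uniformly as $R\to0$, which follows from continuity.

**The replica overlap.** Count pairs by first choosing the coordinates where the two students agree. The fraction of pairs with overlaps $(R_N,R_N,q)$ is at most $e^{-N(J+o(1))}$, where

$$
J=I(q)+\frac{1+q}2I\Big(\frac{2R_N}{1+q}\Big)\ge I(q)+2I(R)-R^2|q|-R^4-o(1).
$$

The second term of $J$ is read as $0$ at $q=-1$.

Apply $\ln(x+y)\le\ln x+y$, valid for $x\ge1$ and $y\ge0$, to (5) with $x=1+t_\sigma A_\sigma\rho(q)$. Given labels whose counts are $mp_\sigma+o(N)$, the mean contribution of these pairs to $L_m^2$ has exponential rate at most

$$
2G_m+\bar\alpha\Psi_{tA}(\rho(q))-I(q)+C\big(|\Omega|+R^2|q|+R^4\big).
$$

Proposition 2 gives $\bar\alpha\Psi_{tA}(\rho(q))-I(q)\le-cq^2$. For $|q|\le1/2$, absorb the terms $R^2|q|$ using (B4) and the arithmetic-geometric mean inequality. For $|q|>1/2$, absorb the error by taking $R_0$ small. The rate is then at most $2G_m-cq^2+CR^4$ for all $q$.

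Apply Markov's inequality to the at most $N+1$ values of $q$, and use the concentration of $\ln L_m$. With probability $1-o(1)$, each value $q$ has Gibbs probability at most

$$
\exp\big\{N\big(2D_m-cq^2+CR^4+o(1)\big)\big\}.
$$

It follows that

$$
\mathbb E\langle q^2\rangle_m\le C\big(\max(D_m,0)+R^4\big)+o(1). \tag{B5}
$$

Insert (B5) into (B3). The discrete Grönwall inequality gives $D_M\le CR^4+o(1)$. Finally, (6) and the bounds on $\rho$ and $I$ give

$$
G_M\ge\frac12\Big(\frac\alpha{\alpha_2}-1\Big)R^2-\frac12R^4-o(1),
$$

which proves the proposition. ∎

### B4. Large margins

We prove (11). The partition function increases with $T$, so it suffices to take $T=0$. Then $\mathbb E\ln\mathcal Z=H(w_0\mid\boldsymbol\xi,\boldsymbol\sigma_0)$.

Let $\tilde w$ be obtained by flipping each coordinate of $w_0$ independently with probability $d$. Revealing $\tilde w$ can only reduce the entropy, so

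$$
\mathbb E\ln\mathcal Z\ge Nh(d)-H(\boldsymbol\sigma_0\mid\boldsymbol\xi,\tilde w)\ge Nh(d)-M\,H(\sigma_0^1\mid\xi^1\cdot\tilde w).
$$

The normalized fields of $w_0$ and $\tilde w$ converge to standard Gaussians $u,v$ with correlation $R=1-2d$. Mutual information is lower semicontinuous under weak convergence. So the last conditional entropy has upper limit at most $\mathbb Eh(\Pi(v))$, where $\Pi(v)=\mathbb P(|u|>\kappa\mid v)$. By symmetry and the bound $h(x)\le x(1-\ln x)$,

$$
\mathbb Eh(\Pi(v))\le p_-\big(1+\mathbb E[-\ln\Pi(v)\mid u>\kappa]\big).
$$

Write $v=Ru+\sqrt{1-R^2}\,V$, with $V$ a standard Gaussian independent of $u$. Let $\Phi$ be the Gaussian upper tail. On $\{u>\kappa\}$,

$$
\Pi(v)\ge\Phi\Big(\frac{\kappa-Rv}{\sqrt{1-R^2}}\Big)\ge\Phi\big(\kappa\sqrt{1-R^2}-RV\big).
$$

Since $\Phi(x)\ge\phi(|x|+1)$, we have $-\ln\Phi(x)\le x^2+2$. Hence

$$
\mathbb Eh(\Pi(v))\le p_-\big[4+\kappa^2(1-R^2)\big]\le4p_-(1+d\kappa^2),
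$$

which gives (11). ∎
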